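# Worst-case minimax rates with and without tail conditions for inverse regression models with convolution-type operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of a non-periodic signal on $\mathbb R^d$ from $N$ values of its convolution with a known, integrable, ordinary smooth function. The errors are Gaussian, and the signal lies in a ball defined by a weighted $L^1$ norm of its Fourier transform. Existing theory requires the convolved signal to decay at infinity. We show that this condition cannot simply be dropped, even if the design points may be placed anywhere and chosen sequentially. If the normalised Fourier transform of the convolution function oscillates asymptotically in a given positive interval, the minimax risk for the worst such function is $\exp\{-(c+o(1))\sqrt{\log N}\}$, and we determine $c$. The risk can decay more slowly than every power of $N$ even if this transform converges. A moment condition on either the convolved signal or the convolution function restores polynomial rates, and we find their worst-case exponents. Under the first of these conditions, the usual expanding grid is suboptimal in the worst case.

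Keywords: Deconvolution, Inverse problems, Minimax risk, Optimal design, Wiener algebra.

## 1 Introduction

Consider observations $(z_k,Y_k)$ from the model

$$Y_k=g(z_k)+\varepsilon_k,\qquad g=\Psi*\theta,\qquad k=1,\dots,N, \tag{1}$$

where $\Psi$ is known, $z_k\in\mathbb R^d$, and the errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The aim is to recover $\theta$ at the points of a bounded region. If the Fourier transform of $\Psi$ decays like $|\omega|^{-\beta}$, the problem is called mildly ill-posed. By analogy with density deconvolution (Fan, 1991) and periodic models (e.g. Cavalier and Tsybakov, 2002), one then expects the rate $N^{-s/(2s+2\beta+d)}$ for signals of smoothness $s$.

Without periodicity, $\theta(x)$ in general depends on the values of $g$ on all of $\mathbb R^d$. Bissantz and Birke (2009) therefore use a grid on a growing cube $[-1/a_n,1/a_n]^d$, and they control the unobserved part of $g$ by the tail condition $\int|z|^r|g(z)|\,dz<\infty$. Such grids are also used by Birke et al. (2010) and Proksch et al. (2015). Hildebrandt et al. (2014) allow random designs, which can reduce the variance, but they keep the tail condition. Biedermann et al. (2011) optimise designs for given regularised estimators in indirect regression. We know of no lower bounds over all designs under the assumptions of Bissantz and Birke (2009).

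The tail condition looks like a by-product of the cube. By Wiener's lemma the deconvolution kernel is integrable, so a design which samples in proportion to its modulus has no truncation bias at all. This raises the question whether a mildly ill-posed problem still has a polynomial rate when the tail condition is dropped and the design is free.

We show that it need not. There are probability densities, arbitrarily close in $L^1$ to the Laplace density and ordinary smooth in the sense of Bissantz and Birke (2009), for which no design and no estimator attains any polynomial rate. The worst case lies on the scale $\exp(-c\sqrt{\log N})$, and we determine the constant. Tail conditions are known to matter in density deconvolution when the Fourier transform has zeros (Belomestny and Goldenshluger, 2021). Here it has none, and the cause is different: the $L^1$ norm of a convolution inverse is not controlled by the size of the Fourier transform (Wiener and Pitt, 1938; Nikolski, 1999; Ohrysko, 2026). To obtain sharp rates we adapt the composition of dual polynomials from communication complexity (Shi and Zhu, 2009; Sherstov, 2011).

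Section 2 contains the assumptions and the estimator. Rates without a tail condition are given in Section 3. In Section 4 we determine the worst-case exponents under tail conditions and compare the grid with the best design. Section 5 deals with confidence intervals, and the appendix contains the proofs.

## 2 Prerequisites. Notation, assumptions and estimator

**Notation.** Put $Q=[0,1]^d$, $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\Phi_f(\omega)=\int e^{i\omega\cdot z}f(z)\,dz$. The Wiener algebra $A$ consists of the $\Phi_f$ with $f\in L^1$, normed by $\|\Phi_f\|_A=\|f\|_1$. Fix a smooth radial function $\varphi$ with values in $[0,1]$, equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\ge2$. Let $\Psi_0$ be the Bessel density, defined by $\Phi_{\Psi_0}=\langle\omega\rangle^{-\beta}$. It is positive and has all moments (Stein, 1970, Chapter V). For $d=1$ and $\beta=2$ it is the Laplace density.

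**Assumptions.** We use the following condition throughout.

**Assumption 1.** The function $\Psi$ is real and integrable, and $\Phi_\Psi$ has no zeros. For some $\beta>0$ and $0<c_-\le c_+$, the distance of $|\omega|^\beta\Phi_\Psi(\omega)$ from the interval $[c_-,c_+]$ tends to $0$ as $|\omega|\to\infty$.

We call $\varrho=c_+/c_-$ the *ratio*. Up to a sign, $\varrho=1$ is the assumption of Bissantz and Birke (2009).

For $s>0$ let $\mathcal B^s$ be the Banach space of real functions $\theta(x)=(2\pi)^{-d}\int e^{-i\omega\cdot x}\Phi_\theta(\omega)\,d\omega$ with

$$\|\theta\|_s=(2\pi)^{-d}\int\langle\omega\rangle^s|\Phi_\theta(\omega)|\,d\omega<\infty .$$

For $L>0$ and $r\ge0$ define

$$\Theta=\{\theta:\|\theta\|_s\le L\},\qquad \Theta_r=\Big\{\theta\in\Theta:\int\langle z\rangle^r|g(z)|\,dz\le L\Big\}.$$

These are the uniform versions of Assumptions 3.A and 3.B of Bissantz and Birke (2009), whose $s-1$ is our $s$.

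**Designs and risk.** A design may be sequential and randomised. That is, $z_k$ is any measurable function of $Y_1,\dots,Y_{k-1}$ and of an auxiliary random variable independent of the errors. The minimax risk over a class $\Theta'$ is

$$R_N(\Theta')=\inf_{\text{design},\,\hat\theta}\ \sup_{x\in Q}\ \sup_{\theta\in\Theta'}E_\theta|\hat\theta(x)-\theta(x)| .$$

We write $R_N^0(\Theta')$ for the smaller risk in which only $x=0$ is considered.

**The estimator.** Except in Theorem 5, the upper bounds use independent design points with a density $p$ and the estimator

$$\hat\theta(x)=\frac1N\sum_{k=1}^NY_k\,\frac{W(x-z_k)}{p(z_k)} . \tag{2}$$

The usual spectral kernel is $W=W_h$, where $\Phi_{W_h}(\omega)=\varphi(h\omega)/\Phi_\Psi(\omega)$. Adapting $p$ to the size of the weights follows the idea of Elfving (1952). For any kernel we put $W^*(z)=\sup_{x\in Q}|W(x-z)|$.

## 3 Rates without a tail condition

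### 3.1 Random and sequential designs

For $\varrho>1$ let

$$\gamma=\log\frac{\sqrt\varrho+1}{\sqrt\varrho-1},\qquad \Gamma_N=\Big(\frac{2s\gamma}{\beta}\log N\Big)^{1/2}.$$

**Theorem 1.** *Let $\varrho>1$.*

*A. If $\Psi$ satisfies Assumption 1 with ratio $\varrho$, then $R_N(\Theta)\le e^{-(1+o(1))\Gamma_N}$.*

*B. There is a symmetric probability density $\Psi$ satisfying Assumption 1 with ratio $\varrho$ such that $R_N^0(\Theta)\ge e^{-(1+o(1))\Gamma_N}$.*

The number $e^{-\gamma}$ is the convergence factor of the Chebyshev iteration for a linear system with condition number $\varrho$. Indeed, the estimator in part A replaces $1/\Phi_\Psi$ by a polynomial in $\Phi_\Psi$ whose degree decreases with the frequency.

The rate has a simple heuristic explanation. Near the frequency $e^t$, an integrable $\Psi$ can carry a relative perturbation of Wiener norm about $e^{\beta t}$. The $K$th power of this perturbation can be spread over $e^{2\beta tK}$ places, and it escapes detection once this number exceeds $N$. It contributes about $e^{-st-\gamma K}$ to $\theta(0)$. Optimising in $t$ and $K$ gives $e^{-\Gamma_N}$.

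The constant becomes infinite as $\varrho\to1$, but nothing more is gained.

**Theorem 2.** *Let $\varrho=1$.*

*A. If $\Psi$ satisfies Assumption 1 with ratio $1$, then $(\log N)^{-1/2}\log R_N(\Theta)\to-\infty$.*

*B. For every sequence $A_N\to\infty$ there is a symmetric probability density $\Psi$ satisfying Assumption 1 with ratio $1$ such that $R_N^0(\Theta)\ge e^{-A_N\sqrt{\log N}}$ for all large $N$.*

In both theorems the density in part B does not depend on $N$, and it can be taken arbitrarily close to $\Psi_0$ in $L^1$.

### 3.2 Fixed designs

Randomisation is essential for the upper bounds above.

**Proposition 3.** *For every positive sequence $\epsilon_N\to0$ there is a symmetric probability density $\Psi$ satisfying Assumption 1 with ratio $1$ for which the following holds. For all large $N$, all non-random points $z_1,\dots,z_N$ and all estimators,*

$$\sup_{\theta\in\Theta}E_\theta|\hat\theta(0)-\theta(0)|\ge\epsilon_N .$$

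## 4 Rates under tail conditions

### 4.1 Optimal designs

Put

$$\Delta_N(\kappa)=N^{-s/(2s+2\beta+d+d\kappa)},\qquad \kappa_r=\frac{s+\beta+d}{r+d/2}.$$

Thus $\Delta_N(0)$ is the classical rate, and $\Delta_N(\kappa)$ corresponds to spreading the observations over a volume $h^{-d\kappa}$. In this section $\epsilon_N=1$ if $\varrho>1$, whereas for $\varrho=1$ it is any prescribed positive sequence tending to $0$.

**Theorem 4.** *A. Under Assumption 1, $R_N(\Theta_r)=O(\Delta_N(\kappa_r))$ for every $r\ge0$.*

*B. If Assumption 1 holds and $\int|z|^q|\Psi(z)|\,dz<\infty$ for some $q>0$, then $R_N(\Theta)=O(\Delta_N(\beta/q))$.*

*C. Let $\varrho\ge1$, $q\ge0$ and $\kappa>0$ with $q\kappa<\beta$. There is a symmetric $\Psi$ satisfying Assumption 1 with ratio $\varrho$, with $\int|z|^q|\Psi|<\infty$, such that*

$$\liminf_{N\to\infty}\frac{R_N(\Theta)}{\epsilon_N\Delta_N(\kappa)}>0 .$$

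*The same holds with $\Theta_r$ in place of $\Theta$ whenever $\kappa\le\kappa_r$. If $q\kappa<\beta-d$, then $\Psi$ can be chosen as a probability density.*

Consequently, among convolution functions with $q$ moments, the worst-case exponent over $\Theta_r$ is that of $\Delta_N(\min\{\beta/q,\kappa_r\})$, where $\beta/0=\infty$. Part B shows that the tail condition on the unknown $g$ can be replaced by one on the known $\Psi$. It also shows that the rates of Section 3 are a heavy-tail phenomenon, since the density in Theorem 1.B has no moment of positive order.

The design in part A is explicit. It is uniform on

$$\mathcal D=\{|z|\le h^{-\kappa_r}\}\cup\{z:W_h^*(z)>h^s\langle z\rangle^r\}, \tag{3}$$

a ball together with the distant places at which the deconvolution kernel is large.

### 4.2 The equidistant design

Let $R_N^{\rm grid}$ denote the minimax risk when $N=(2n+1)^d$ and the design is $z_k=k/(na_n)$, $k\in\{-n,\dots,n\}^d$. The infimum is now taken over $a_n>0$ and over all estimators.

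**Theorem 5.** *Let $r>0$ and $\kappa_r^\circ=(s+\beta+d)/r$.*

*A. Under Assumption 1, $R_N^{\rm grid}(\Theta_r)=O(\Delta_N(\kappa_r^\circ))$.*

*B. For every $\varrho\ge1$ there is a symmetric $\Psi$ satisfying Assumption 1 with ratio $\varrho$ such that $R_N^{\rm grid}(\Theta_r)\ge c\,\epsilon_N\Delta_N(\kappa_r^\circ)$ for some $c>0$ and all large $n$. If $\beta>d$, then $\Psi$ can be chosen as a probability density.*

The rate $\Delta_N(\kappa_r^\circ)$ is the one at the boundary of the conditions $a_n^r=o(h^{s+\beta+d})$ and $Nh^{2s+2\beta+d}a_n^d=O(1)$ of Bissantz and Birke (2009). Their conditions thus give the right worst-case exponent for their design. The design (3) improves on it by a power of $N$, because it replaces $r$ by $r+d/2$.

## 5 Confidence intervals

By Markov's inequality, each upper bound above yields intervals of the same order of length with uniform coverage. The intervals of Bissantz and Birke (2009) are only required to cover asymptotically for each fixed $\theta$. This weaker requirement does not avoid the slow rates of Section 3. The proof is a category argument of a type familiar for confidence sets (cf. Pfanzagl, 1998).

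**Corollary 6.** *Take $\Psi$ from the proof of Theorem 1.B and $\delta_N=e^{-(1+\epsilon)\Gamma_N}$ with $\epsilon>0$, or $\Psi$ from the proof of Theorem 2.B and $\delta_N=e^{-A_N\sqrt{\log N}}$. For any sequence of designs and any closed confidence intervals $c_N$, of length $|c_N|$,*

$$\liminf_{N\to\infty}P_\theta\big(\theta(0)\in c_N,\ |c_N|\le\delta_N\big)=0$$

*for all $\theta$ outside a meagre subset of $\mathcal B^s$.*

## 6 Appendix: Proofs

We write $\mu=2s+2\beta+d$ and let $\mathbf e$ be the first unit vector. The letters $c$ and $C$ denote positive constants which do not depend on $N$, $h$, $\ell$ or $\theta$. We use the following classical facts.

* *Wiener's lemma.* If $F,G\in A$, and $G$ has compact support on which $F$ does not vanish, then $G/F\in A$.
* *Polynomial inequalities* (Rivlin, 1990). Let $P$ be a real polynomial of degree at most $K$ with $|P|\le1$ on $[-1,1]$. Then $|P'|\le K^2$ on $[-1,1]$, and $|P(\cosh t)|\le\mathcal T_K(\cosh t)=\cosh Kt$, where $\mathcal T_K$ is the Chebyshev polynomial.
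* *Rudin–Shapiro signs* (Rudin, 1959). If $n$ is a power of two, there are signs with $|\sum_{a=0}^{n-1}\pm e^{iat}|\le\sqrt{2n}$ for all real $t$.

**Risk of the estimator (2).** Assumption 1 gives $|\Phi_\Psi|\asymp\langle\omega\rangle^{-\beta}$, and $g$ is bounded uniformly over $\Theta$. Hence

$$E\hat\theta(x)=\int_{p>0}W(x-z)g(z)\,dz,\qquad \operatorname{Var}\hat\theta(x)\le\frac CN\int_{p>0}\frac{W(x-z)^2}{p(z)}\,dz .$$

Moreover, $\|W*g-\theta\|_\infty\le Ch^s$ provided that

$$|1-\Phi_W\Phi_\Psi|\le Ch^s\langle\omega\rangle^s. \tag{4}$$

The kernel $W_h$ is integrable and satisfies (4), $\|W_h\|_2^2\le Ch^{-2\beta-d}$ and $\|W_h\|_\infty\le Ch^{-\beta-d}$.

Suppose that $\Phi_W$ vanishes for $|\omega|>2/h$, where $h\le1$. Then $W=W*k$ with $\Phi_k=\varphi(h\omega/2)$. Here $\|k\|_1\le C$ and $|k(z)|\le Ch^{-d}\langle z\rangle^{-d-1}$. From $|W|^i\le C\,|W|^i*|k|$ we obtain

$$\|W^*\|_i^i\le Ch^{-d}\|W\|_i^i,\qquad i=1,2. \tag{5}$$

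**Two-point bound.** For every design the chain rule gives

$$\mathrm{KL}(P_\theta,P_{\theta+\vartheta})=\frac1{2\sigma^2}\sum_{k=1}^NE_\theta\big[(\Psi*\vartheta)(z_k)^2\big]. \tag{6}$$

If this is at most $1/2$, the total variation distance is at most $1/2$ by Pinsker's inequality. Every estimator then has risk at $x$ at least $|\vartheta(x)|/4$ under one of the two signals.

**Two lemmas.** Periodic means $\mathbb Z^d$-periodic, and $\hat b(k)=\int_Qb(t)e^{-2\pi ik\cdot t}dt$. Fix a smooth probability density $p_0$ supported in $Q$. The first lemma provides a function $b$ of moderate Wiener norm such that $1/(1-\eta b)$ correlates with a function whose Fourier coefficients are all very small.

**Lemma 7.** *Let $M$ be a power of two and $J\ge1$ an integer. Put $\tau=(4/M)^{d/2}$ and $\Lambda=(8M)^J$, and suppose $J\tau\le1$. There is a real smooth periodic $b$ with $|b|\le1$ and*

$$\sum_k\langle k\rangle^q|\hat b(k)|\le C_qM^{d/2}\Lambda^q\qquad(q\ge0)$$

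*which has the following property. Let $0<\eta<1$, and let $K\ge1$ be an integer with $J\ge2K^2$ or $J=K$. Then there is a real smooth periodic $v$ with $\int_Q|v|\le1$,*

$$|\hat v(k)|\le C_m(J\tau)^K\langle k/\Lambda\rangle^{-m}\qquad(m\ge0),$$

*and*

$$I:=\int_Q\frac{v}{1-\eta b}\ \ge\ \begin{cases}\frac14e^{-K\operatorname{arcosh}(1/\eta)}&\text{if }J\ge2K^2,\\[2pt] K!\,K^{-K}\eta^K&\text{if }J=K.\end{cases}$$

*The constants depend only on $d$ and on their subscripts.*

*Proof.* Append to a Rudin–Shapiro sequence of length $M/2$ its negative, and take products over the $d$ coordinates. This gives signs $e(a)$, $a\in\{0,\dots,M-1\}^d$, with

$$\sum_ae(a)=0,\qquad \sup_t\Big|M^{-d}\sum_ae(a)e^{ia\cdot t}\Big|\le\tau .$$

Extend $e$ to $\mathbb Z^d$ with period $M$. Let $\zeta$ be smooth, with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]^d$ and supported in $(-\frac12,\frac12)^d$. With $D=8M$ define

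$$G(t)=\sum_{a\in\mathbb Z^d}e(a)\zeta(Mt-a),\qquad b(t)=\frac1J\sum_{j=1}^JG(D^{j-1}t).$$

Then $|b|\le1$ and $|\hat G(k)|\le\tau|\Phi_\zeta(2\pi k/M)|$. Hence $\sum_k\langle k\rangle^q|\hat G(k)|\le C_qM^{d/2+q}$, and the bound for $\hat b$ follows because $D^{J-1}M\le\Lambda$.

For $y\in\{-1,1\}^J$ let $v_y$ be the density, modulo $\mathbb Z^d$, of

$$t=\sum_{j=1}^JD^{1-j}\frac{a_j}M+\frac\xi\Lambda .$$

Here the variables are independent, $\xi$ has density $p_0$, and $a_j$ is uniform on the set of $a\in\{0,\dots,M-1\}^d$ with $e(a)=y_j$. Modulo $\mathbb Z^d$, each coordinate of $D^{j-1}t-a_j/M$ lies in $[0,2/D]=[0,1/(4M)]$. So $G(D^{j-1}t)=y_j$, and $b$ equals the mean $\bar y=J^{-1}\sum_jy_j$ on the support of $v_y$. The law of $a_j$ has weights $M^{-d}(1+y_je(a))$. Therefore

$$\hat v_y(k)=\Phi_{p_0}(-2\pi k/\Lambda)\prod_{j=1}^J(U_j+y_jU_j'),$$

where $|U_j|\le1$ and $|U_j'|\le\tau$, and neither depends on $y$.

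Let $f$ be a real function on $\{-1,1\}^J$ with $\sum_y|f(y)|=1$ which is orthogonal to all polynomials of degree less than $K$. Put $v=\sum_yf(y)v_y$. Then $\int_Q|v|\le1$. On expanding the product, the terms with fewer than $K$ factors $U_j'$ cancel. The others are bounded in total by

$$\sum_{i\ge K}\binom Ji\tau^i\le2(J\tau)^K .$$

This gives the bound for $\hat v$. Furthermore $I=\sum_yf(y)/(1-\eta\bar y)$, and it remains to choose $f$.

If $J=K$, take $f(y)=2^{-K}y_1\cdots y_K$. In the expansion $I=\sum_i\eta^i\sum_yf(y)\bar y^i$ all terms are non-negative, and the term $i=K$ equals $K!K^{-K}\eta^K$.

Now let $J\ge2K^2$. By finite-dimensional duality, $f$ can be chosen so that $I$ is the uniform distance on $\{-1,1\}^J$ between $1/(1-\eta\bar y)$ and the polynomials of degree less than $K$. Averaging a best approximation over permutations of the coordinates gives one of the form $S(\bar y)$ with $\deg S<K$ (Minsky and Papert, 1969). The polynomial $P(t)=1-(1-\eta t)S(t)$ satisfies $|P|\le2I$ at the possible values of $\bar y$. Every point of $[-1,1]$ is within $1/J$ of such a value, so the maximum $\|P\|$ of $|P|$ on $[-1,1]$ obeys $\|P\|\le2I+K^2\|P\|/J$. Thus $\|P\|\le4I$, and

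$$1=P(1/\eta)\le4I\,e^{K\operatorname{arcosh}(1/\eta)}.\qquad\square$$

The second lemma places one periodic function in each dyadic frequency band of a single convolution function. From now on $\lambda=2^\ell$.

**Lemma 8.** *Let $\varrho\ge1$ and $q\ge0$. For all large $\ell$ let $w=w_\ell\in\{1,\lambda\}$, let $\eta_\ell\in(0,1)$ with $\eta_\ell\to(\varrho-1)/(\varrho+1)$, and let $b_\ell$ be real, smooth and periodic with $|b_\ell|\le1$. Suppose that*

$$\sum_\ell\lambda^{-\beta}\sum_k\langle k\rangle^q|\hat b_\ell(k)|<\infty. \tag{7}$$

*Then there is a symmetric $\Psi$ satisfying Assumption 1 with ratio $\varrho$, with $\int|z|^q|\Psi|<\infty$, which has the following property. For all large $\ell$ and every real smooth periodic $v$ with $\int_Q|v|\le1$, there is a Schwartz function $\theta_\ell$ such that $\|\theta_\ell\|_s\le C$,*

$$\theta_\ell(0)=\lambda^{-s}\int_Q\frac v{1-\eta_\ell b_\ell},$$

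*and $g_\ell=\Psi*\theta_\ell$ satisfies, for every $m$,*

$$|g_\ell(z)|\le C_m\lambda^{-s-\beta}\sum_k|\hat v(k)|\,\langle w(z-2\pi k)\rangle^{-m}. \tag{8}$$

*If (7) still holds when its $\ell$th term is multiplied by $w^d$, then $\Psi$ can be taken to be a probability density arbitrarily close to $\Psi_0$ in $L^1$.*

*Proof.* Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$. Let $\chi_0=1_Q*p_0$, which is supported in $[0,2]^d$. The integer translates of $\chi_0$ sum to $1$, so for continuous periodic $F$

$$\int\chi_0(\xi)F(w\xi)\,d\xi=\int_QF. \tag{9}$$

Put $\omega_\ell=10\lambda\mathbf e\in\mathbb Z^d$ and $H_\ell(\omega)=\eta_\ell\,\chi((\omega-\omega_\ell)/w)\,b_\ell(\omega)$. On the support of $H_\ell$ the first coordinate lies in $[7\lambda,13\lambda]$, so these supports are disjoint. Define $f_\ell$ and $\Psi$ by

$$\Phi_{f_\ell}(\omega)=\langle\omega\rangle^{-\beta}\{H_\ell(\omega)+H_\ell(-\omega)\},\qquad \Psi=\Psi_0-\sum_{\ell\ge\ell_0}f_\ell .$$

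For $\chi'\in\{\chi,\chi_0\}$, each derivative of $\xi\mapsto\lambda^\beta\langle\omega_\ell+w\xi\rangle^{-\beta}\chi'(\xi)$ is bounded uniformly in $\ell$. Expanding a smooth periodic $F$ in its Fourier series and integrating by parts gives

$$\Big|\int e^{-i(\omega_\ell+w\xi)\cdot z}\langle\omega_\ell+w\xi\rangle^{-\beta}\chi'(\xi)F(w\xi)\,d\xi\Big|\le C_m\lambda^{-\beta}\sum_k|\hat F(k)|\langle w(z-2\pi k)\rangle^{-m}. \tag{10}$$

In particular,

$$|f_\ell(z)|\le C_m\lambda^{-\beta}w^d\sum_k|\hat b_\ell(k)|\langle w(z-2\pi k)\rangle^{-m}.$$

By (7), $\sum_\ell\int\langle z\rangle^q|f_\ell|<\infty$. The function $\langle\omega\rangle^\beta\Phi_\Psi$ is even, lies in $[1-\eta_\ell,1+\eta_\ell]$ on the $\ell$th pair of bands, and equals $1$ elsewhere. So Assumption 1 holds with ratio $\varrho$.

Now set

$$\theta_\ell(x)=\lambda^{-s}\operatorname{Re}\int e^{-i(\omega_\ell+w\xi)\cdot x}\chi_0(\xi)\,\frac{v(w\xi)}{1-\eta_\ell b_\ell(w\xi)}\,d\xi .$$

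The bound on $\|\theta_\ell\|_s$ and the value at $0$ follow from (9). Convolution with $\Psi$ multiplies the integrand by $\langle\omega_\ell+w\xi\rangle^{-\beta}(1-\eta_\ell b_\ell(w\xi))$, so (8) follows from (10).

For the last assertion fix $m>d+q$. Let $V_0$ be the convolution of $\langle z\rangle^{-m}$ with an even Schwartz probability density whose Fourier transform is supported in the unit ball. Then $V_0\asymp\langle z\rangle^{-m}$. For a suitable $C$, the even function

$$V(z)=C\sum_{\ell\ge\ell_0}\lambda^{-\beta}w^d\sum_k|\hat b_\ell(k)|\,V_0(z-2\pi k)$$

dominates $\sum_\ell|f_\ell|$, has a finite $q$th moment, and satisfies $\|V\|_1\to0$ as $\ell_0\to\infty$. Adding $V$ to $\Psi$ gives a non-negative function. It changes $\Phi_\Psi$ only on the unit ball, where it creates no zero if $\ell_0$ is large. Normalising to mass $1$ preserves the ratio and multiplies every $g_\ell$ by the same constant. $\square$

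**Proof of Theorem 1.**

*Part A.* Fix $0<\gamma'<\gamma$ and put $u(\omega)=|\omega|^\beta\Phi_\Psi(\omega)$. Since $\cosh\gamma=(c_++c_-)/(c_+-c_-)$, the polynomial

$$P_K(u)=\mathcal T_K\Big(\frac{c_++c_--2u}{c_+-c_-}\Big)\Big/\cosh K\gamma$$

satisfies $P_K(0)=1$. The identity $\mathcal T_K(\frac12(t+t^{-1}))=\frac12(t^K+t^{-K})$ shows that $|P_K|\le2e^{-K\gamma'}$ on a complex neighbourhood of $[c_-,c_+]$ which does not depend on $K$. Choose $\ell_0\ge0$ such that $u(\omega)$ lies in this neighbourhood for $|\omega|\ge2^{\ell_0}$. The polynomial $S_K(u)=(1-P_K(u))/u$ has degree $K-1$, and the moduli of its coefficients sum to at most $C^K$.

Let $h=2^{-j}$ with $j>\ell_0$. Put $\varphi_\ell(\omega)=\varphi(2^{-\ell}\omega)-\varphi(2^{1-\ell}\omega)$ and $K_\ell=1+\lfloor s(j-\ell)(\log2)/\gamma'\rfloor$, and define a real kernel $W$ by

$$\Phi_W(\omega)=\frac{\varphi(2^{-\ell_0}\omega)}{\Phi_\Psi(\omega)}+\sum_{\ell=\ell_0+1}^j\varphi_\ell(\omega)\,|\omega|^\beta S_{K_\ell}(u(\omega)).$$

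Then

$$1-\Phi_W\Phi_\Psi=1-\varphi(h\omega)+\sum_\ell\varphi_\ell P_{K_\ell}(u).$$

On the support of $\varphi_\ell$ we have $|P_{K_\ell}(u)|\le2\cdot2^{-s(j-\ell)}\le Ch^s|\omega|^s$. This proves (4).

The first term of $\Phi_W$ is a fixed element of $A$ by Wiener's lemma. Let $\psi$ be smooth and compactly supported, with $\psi(\omega)=|\omega|^\beta$ for $\frac12\le|\omega|\le2$. On the support of $\varphi_\ell$ we may replace $|\omega|^\beta$ by $2^{\ell\beta}\psi(2^{-\ell}\omega)$, whose norm in $A$ is $2^{\ell\beta}\|\psi\|_A$. So the $\ell$th term has norm at most $(C2^{\ell\beta})^{K_\ell}$. Using $\ell(j-\ell)\le j^2/4$ and (5), we get

$$\log\|W^*\|_1\le\frac{s\beta}{4\gamma'}\log^2(1/h)+Cj .$$

Take $p=W^*/\|W^*\|_1$ in (2). The bias is $O(h^s)$ and the variance is at most $C\|W^*\|_1^2/N$, uniformly in $x\in Q$. For $0<\epsilon<1$ choose $j$ such that

$$\log(1/h)=(1-\epsilon)\Big(\frac{2\gamma'}{s\beta}\log N\Big)^{1/2}+O(1).$$

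The variance is then at most $N^{(1-\epsilon)^2-1+o(1)}$, which is negligible compared with $h^{2s}$. Letting $\epsilon\to0$ and $\gamma'\to\gamma$ proves part A.

*Part B.* Apply Lemma 7 with $J=\ell^3$ and $M^{d/2}\asymp\lambda^\beta\ell^{-2}$, so that $J\tau=\lambda^{-\beta+o(1)}$. Use the resulting $b_\ell$ in Lemma 8 with $w=1$, $q=0$ and $\eta_\ell=1/\cosh\gamma=(\varrho-1)/(\varrho+1)$. The terms of (7) are $O(\ell^{-2})$, so we obtain a probability density $\Psi$.

Fix $\epsilon>0$. Given $N$, choose $\ell$ such that $t=\log\lambda=\Gamma_N/(2s)+O(1)$, and put

$$K=\Big\lceil\frac{(1+\epsilon)\log N}{2\beta t}\Big\rceil. \tag{11}$$

Then $K=O(\ell)$, so $J\ge2K^2$ for large $N$. With $v$ from Lemma 7, Lemma 8 gives

$$\|g_\ell\|_\infty\le C(J\tau)^K\le N^{-(1+\epsilon)/2+o(1)},\qquad \theta_\ell(0)\ge\tfrac14e^{-st-\gamma K}.$$

Moreover $st+\gamma K=(1+\epsilon/2)\Gamma_N+O(1)$. Thus $\delta_N=e^{-(1+\epsilon)\Gamma_N}$ is $o(\theta_\ell(0))$, and $\vartheta_N=4\delta_N\theta_\ell/\theta_\ell(0)$ satisfies

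$$\|\vartheta_N\|_s\to0,\qquad \vartheta_N(0)=4\delta_N,\qquad N\|\Psi*\vartheta_N\|_\infty^2\to0. \tag{12}$$

By (6), $R_N^0(\Theta)\ge\delta_N$ for large $N$. Since $\Psi$ does not depend on $\epsilon$, part B follows. $\square$

**Proof of Theorem 2.**

For part A, apply Theorem 1.A to the intervals $[c_-,\varrho c_-]$ and let $\varrho\downarrow1$.

For part B, let $\ell(N)=\lceil\sqrt{\log N}\rceil$ and choose positive $\gamma_\ell\to\infty$ so slowly that $\gamma_{\ell(N)}=o(A_N)$. Repeat the preceding construction with $\eta_\ell=1/\cosh\gamma_\ell\to0$. Take $\ell=\ell(N)$, and define $K$ by (11) with $\epsilon=1$. Again $K=O(\ell)$ and $N\|g_\ell\|_\infty^2\to0$, while

$$st+\gamma_\ell K=O(\gamma_\ell\sqrt{\log N})=o(A_N\sqrt{\log N}).$$

Hence (12) holds with $\delta_N=e^{-A_N\sqrt{\log N}}$, and (6) applies. $\square$

**Proof of Proposition 3.**

Choose probabilities $\pi_j$, $j\ge1$, whose tails $\Pi_N=\sum_{j\ge N}\pi_j$ satisfy $\Pi_N/\epsilon_N\to\infty$. Let $V$ be a symmetric probability density with $\Phi_V\ge0$ and $\Phi_V(\omega)=0$ for $|\omega|\ge1$. Define

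$$\Phi_\Psi(\omega)=\tfrac12\langle\omega\rangle^{-\beta}+\tfrac12\sum_j\pi_j\Phi_V(j^j\omega).$$

Then $\Psi$ is a symmetric density satisfying Assumption 1 with ratio $1$, and $\Phi_\Psi(\omega)\le1-\Pi_N/2$ for $|\omega|\ge N^{-N}$.

By Dirichlet's theorem on simultaneous approximation, there is an integer $1\le i\le N^N$ such that, with $t=iN^{-N}$, every $t\,\mathbf e\cdot z_k$ lies within $2\pi/N$ of $2\pi\mathbb Z$. For $0<\xi<1$ put

$$g(z)=\{1-\cos(t\,\mathbf e\cdot z)\}\,V(\xi z)/V(0),\qquad \Phi_\theta=\Phi_g/\Phi_\Psi .$$

Then $\sum_kg(z_k)^2\le CN^{-3}$. Also $\|\theta\|_s\le C$, because $\Phi_g$ is supported in $|\omega|\le2$ and has bounded $L^1$ norm. As $\xi\to0$,

$$\theta(0)\to1-1/\Phi_\Psi(t\mathbf e)\le-\Pi_N/2 .$$

Comparing $0$ with $c\theta$ in (6) gives a risk of at least $c\,\Pi_N$. $\square$

**Proof of Theorem 4.**

For the upper bounds take $h=N^{-1/(\mu+d\kappa)}$ with the relevant $\kappa$. Then $h^s=\Delta_N(\kappa)$ and

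$$N^{-1}h^{-d\kappa}h^{-2\beta-d}=h^{2s}. \tag{13}$$

*Part A.* Let $\kappa=\kappa_r$ and $T=h^{-\kappa}$. Use (2) with $W=W_h$ and the uniform density on the set (3). For $x\in Q$ and $z\notin\mathcal D$ we have $|W_h(x-z)|\le h^s\langle z\rangle^r$, so the truncation adds at most $Lh^s$ to the bias. By Markov's inequality and (5), the volume of $\mathcal D$ is at most

$$CT^d+h^{-2s}T^{-2r}\|W_h^*\|_2^2\le CT^d+Ch^{-2(s+\beta+d)}T^{-2r}\le CT^d .$$

By (13) the variance is $O(h^{2s})$.

*Part B.* Let $\|f\|_\Box=\sum_{k\in\mathbb Z^d}\|f\|_{L^2(k+Q)}$. Minkowski's inequality gives $\|f*f'\|_\Box\le2^d\|f\|_\Box\|f'\|_1$. For $T\ge1$, the Cauchy–Schwarz inequality and Parseval's identity give

$$\|f\|_\Box\le CT^{d/2}\|\langle z/T\rangle^df\|_2\le CT^{d/2}\sum_{|\nu|\le d}T^{-|\nu|}\|\partial^\nu\Phi_f\|_2. \tag{14}$$

Take $T=C_0h^{-\beta/q}$ with $C_0$ large. Split $\Psi=\Psi'+\Psi''$, where $\Psi'=\Psi\,\varphi(\cdot/T)$. Then $\|\Psi''\|_1\le CT^{-q}$.

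The function $F=\Phi_{\Psi'}$ is the convolution of $\Phi_\Psi$ with $T^dk_0(T\cdot)$ for a fixed Schwartz function $k_0$. Hence $|\partial^\nu F|\le CT^{|\nu|}\langle\omega\rangle^{-\beta}$. For large $C_0$ we also have $|F|\ge\frac12|\Phi_\Psi|$ on $|\omega|\le2/h$. Therefore, for $|\nu|\le d$ and $i\ge0$,

$$\big|\partial^\nu\{\varphi(h\omega)F^{-i-1}\}\big|\le C(i+1)^dT^{|\nu|}(C_1h^{-\beta})^{i+1},$$

where $C_1$ does not depend on $C_0$. Enlarge $C_0$ so that $C_1h^{-\beta}\|\Psi''\|_1\le\frac12$. Applying (14) to the terms of

$$\Phi_{W_h}=\sum_{i\ge0}(-\Phi_{\Psi''})^i\,\varphi(h\omega)F^{-i-1}$$

yields $\|W_h\|_\Box\le CT^{d/2}h^{-\beta-d/2}$.

On each cube $k+Q$ let $p$ be proportional to $p_k=\|W_h\|_{L^2(-k+[-1,1]^d)}$. There is no truncation bias for $x\in Q$. The variance is at most

$$CN^{-1}\Big(\sum_kp_k\Big)^2\le CN^{-1}\|W_h\|_\Box^2,$$

which is $O(h^{2s})$ by (13).

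*Part C.* Fix $K$ so large that $q\kappa+d\kappa/(2K)<\beta$, and so that this sum is less than $\beta-d$ if $q\kappa<\beta-d$. Put $T=\lambda^\kappa$. Apply Lemma 7 with $J=K$ and $M^K\asymp T$, so that $\Lambda\asymp T$ and $(J\tau)^K\asymp T^{-d/2}$. By the choice of $K$, Lemma 8 applies with $w=\lambda$, and it gives a probability density if $q\kappa<\beta-d$. We obtain $\theta_\ell(0)\ge c\lambda^{-s}\eta_\ell^K$ and

$$|g_\ell(z)|\le C_m\lambda^{-s-\beta}T^{-d/2}\sum_k\langle k/T\rangle^{-m}\langle\lambda(z-2\pi k)\rangle^{-m}.$$

With $m$ large, this implies

$$\sup_{x\in Q}\int\langle z\rangle^r|g_\ell(z-x)|\,dz\le C\lambda^{-s-\beta-d}T^{r+d/2},\qquad \sup_z\int_Qg_\ell(z-x)^2\,dx\le C\lambda^{-\mu-d\kappa}.$$

The first expression is bounded if $\kappa\le\kappa_r$. So for small $c$ the signals $c\,\theta_\ell(\cdot-x)$, $x\in Q$, belong to $\Theta$, and they belong to $\Theta_r$ if $\kappa\le\kappa_r$.

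Let $\ell=\ell(N)$ be minimal with $\lambda^{\mu+d\kappa}\ge N$. For any design, average (6) over $x\in Q$, with $\theta=0$ and $\vartheta=c\,\theta_\ell(\cdot-x)$. The result is at most $1/2$ if $c$ is small. For some $x\in Q$ the two-point bound therefore gives a risk of at least $c\,\eta_\ell^K\Delta_N(\kappa)$. If $\varrho>1$, take $\eta_\ell$ constant. If $\varrho=1$, let $\eta_\ell\to0$ so slowly that $\eta_{\ell(N)}^K\ge\epsilon_N$ for large $N$. $\square$

**Proof of Theorem 5.**

Let $\kappa=\kappa_r^\circ$.

*Part A.* Take $h$ as in (13) and $1/a_n=T=h^{-\kappa}$. The mesh $\delta=T/n$ satisfies $\delta^d\asymp h^\mu$, so $\delta/h$ is of the order of a positive power of $h$. Put $\tilde W=W_h\,\varphi(4\cdot/T)$ and

$$\hat\theta(x)=\delta^d\sum_kY_k\tilde W(x-z_k).$$

For $x\in Q$ and large $n$, the function $\tilde W(x-\cdot)$ vanishes outside $[-T,T]^d$. Since $W_h$ is band-limited, the variance is at most

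$$\sigma^2\delta^{2d}\sum_{k\in\mathbb Z^d}W_h(x-\delta k)^2=\sigma^2\delta^d\|W_h\|_2^2\le Ch^{2s}.$$

By Poisson summation,

$$|E\hat\theta(x)-\tilde W*g(x)|\le\int|\Phi_g(\omega)|\sum_{j\ne0}|\Phi_{\tilde W}(\omega+2\pi j/\delta)|\,d\omega .$$

We have $|\Phi_{\tilde W}(\omega)|\le C_mh^{-\beta}\langle h\omega\rangle^{-m}$ for every $m$. So the inner sum is at most $C_mh^{-\beta}(\delta/h)^m$ for $|\omega|\le1/\delta$, and at most $Ch^{-\beta}$ everywhere. As $\int_{|\omega|>1/\delta}|\Phi_g|\le C\delta^{s+\beta}$, the right-hand side is $O(h^s)$ for large $m$. Finally,

$$|(W_h-\tilde W)*g(x)|\le\|W_h\|_\infty\int_{|z|>T/5}|g|\le Ch^{-\beta-d}T^{-r}=Ch^s .$$

Together with (4), this proves part A.

*Part B.* Put $T=\lambda^\kappa$ and apply Lemma 8 with $w=\lambda$, $q=0$ and $b_\ell(t)=v(t)=\cos(2\pi\lceil T\rceil\,\mathbf e\cdot t)$. It gives a probability density if $\beta>d$. Expanding in powers of $\eta_\ell$ shows that $\theta_\ell(0)\ge\lambda^{-s}\eta_\ell/2$. By (8),

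$$|g_\ell(z)|\le C_m\lambda^{-s-\beta}\sum_\pm\big\langle\lambda(z\pm2\pi\lceil T\rceil\mathbf e)\big\rangle^{-m}.$$

Hence $\int\langle z\rangle^r|g_\ell|\le C\lambda^{-s-\beta-d}T^r=C$, so $c\,\theta_\ell\in\Theta_r$ for small $c$.

Let $\ell$ be minimal with $\lambda^{\mu+d\kappa}\ge N$. If $1/a_n\le T$, every design point is at distance at least $T$ from $\pm2\pi\lceil T\rceil\mathbf e$. Then $\sum_kg_\ell(z_k)^2\le C_mN\lambda^{-2m}$, which is bounded for large $m$. If $1/a_n>T$, the mesh exceeds $T/n$, and

$$\sum_kg_\ell(z_k)^2\le C\lambda^{-2s-2\beta}\Big(1+\frac n{\lambda T}\Big)^d\le C(1+N\lambda^{-\mu-d\kappa})\le C .$$

In both cases (6) gives a risk at $x=0$ of at least $c\,\eta_\ell\Delta_N(\kappa)$. Choose $\eta_\ell$ as in the proof of Theorem 4.C, with $K=1$. $\square$

**Proof of Corollary 6.**

For $j\ge1$ let $F_j$ be the set of $\theta\in\mathcal B^s$ such that

$$P_\theta(\theta(0)\in c_N,\ |c_N|\le\delta_N)\ge1/j\qquad\text{for all }N\ge j .$$

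It suffices to show that each $F_j$ is closed and has empty interior. For fixed $N$, the map $\theta\mapsto P_\theta$ is continuous in total variation by (6). As $c_N$ is closed, Fatou's lemma shows that the above probability is upper semicontinuous in $\theta$. So $F_j$ is closed.

Suppose that $\theta$ is an interior point of $F_j$, and take $\vartheta_N$ from (12). For large $N$ the signals $\theta+i\vartheta_N$, $i=0,\dots,j$, lie in $F_j$, and their laws are at total variation distance $o(1)$ from $P_\theta$. The $j+1$ events

$$\{\theta(0)+4i\delta_N\in c_N,\ |c_N|\le\delta_N\},\qquad i=0,\dots,j,$$

are disjoint, and each has $P_\theta$-probability at least $1/j-o(1)$. This is impossible for large $N$. $\square$

## References

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49**, 615–649.

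Biedermann, S., Bissantz, N., Dette, H. and Jones, E. (2011). Optimal designs for indirect regression. *Inverse Problems* **27**, 105003.

Birke, M., Bissantz, N. and Holzmann, H. (2010). Confidence bands for inverse regression models. *Inverse Problems* **26**, 115020.

Bissantz, N. and Birke, M. (2009). Asymptotic normality and confidence intervals for inverse regression models with convolution-type operators. *J. Multivariate Anal.* **100**, 2364–2375. Assumption numbers refer to the preprint of July 2008.

Cavalier, L. and Tsybakov, A. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123**, 323–354.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23**, 255–262.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

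Hildebrandt, T., Bissantz, N. and Dette, H. (2014). Additive inverse regression models with convolution-type operators. *Electron. J. Stat.* **8**, 1–40.

Minsky, M. and Papert, S. (1969). *Perceptrons.* MIT Press, Cambridge, MA.

Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* **49**, 1925–1998.

Ohrysko, P. (2026). Norm-controlled inversion in measure algebras. arXiv:2609.27714.

Pfanzagl, J. (1998). The nonexistence of confidence sets for discontinuous functionals. *J. Statist. Plann. Inference* **75**, 9–20.

Proksch, K., Bissantz, N. and Dette, H. (2015). Confidence bands for multivariate and time dependent inverse regression models. *Bernoulli* **21**, 144–175.

Rivlin, T. J. (1990). *Chebyshev Polynomials.* Second edition. Wiley, New York.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10**, 855–859.

Sherstov, A. A. (2011). The pattern matrix method. *SIAM J. Comput.* **40**, 1969–2000.

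Shi, Y. and Zhu, Y. (2009). Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.* **9**, 444–460.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Wiener, N. and Pitt, H. R. (1938). On absolutely convergent Fourier–Stieltjes transforms. *Duke Math. J.* **4**, 420–436.
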